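\documentclass[english]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,mathtools,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\defn}{\coloneqq}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\veps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\dH}{d_{\mathsf H}}
\newcommand{\GenPPL}{\mathrm{PPL}_{\mathrm{gen}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{ModeFlow: A Regression Loss Whose Minimizer Provably Caps\\ the Probability of Every Generated Sentence}
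\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent theory for flow-based language models (LMs) asks whether each position converges to a token embedding. It leaves open which sentence these tokens form. We show that a change of regression loss controls the probability of every sentence. \textbf{ModeFlow} replaces the squared error by one minus a Gaussian kernel of the error, and runs the usual deterministic Euler sampler on a geometric grid, from slightly inflated noise. For any data distribution $p$, a minimizer of the population loss drives the sampler almost surely to a sentence in the support of $p$. Each sentence $s$ is reached with probability at most $c_0\,p(s)^b$, where $b=2/((1+h)(2+h))$, $h$ is the relative step size, and $c_0$ is an explicit initialization factor. The exponent is exact.

The bound is stable. Suppose that changing one token changes $\log p$ by a bounded amount. Then $N=\wt O(1/\veps)$ network calls, independently of the length $L$, give an output law with $q(s)\le e^{\veps L}p(s)^{1-\veps}$, and hence a near-optimal generative perplexity for its entropy. This holds for every measurable predictor whose per-token error along the trajectory is below a threshold that is exponentially small in $N$ but independent of $L$. No Lipschitz or Jacobian condition is needed. A version of this bound holds for all $p$, and that version fails for the predictor targeted by squared error and cross entropy. Finally, an exact squared-error predictor recovers it through iterative self-conditioning refinement, run to convergence.
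\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

Flow matching \citep{lipman} generates data by integrating a learned velocity field from Gaussian noise. Applied to token embeddings, it yields LMs that update all positions at once and now compete with discrete diffusion language models (DLMs) \citep{langflow,elf,flm}. Their appeal is speed: a thousand tokens are produced with a few dozen network calls. Their output is usually judged by its generative perplexity (Gen.~PPL) at a given entropy.

A continuous trajectory must eventually be turned into text. \citet{convergeflow} asked whether this can be done with a purely continuous objective, without a decoder trained by cross entropy (CE). Their model, ConvergeFlow, predicts a convex combination of token embeddings and is trained by mean squared error (MSE). Their theorem states that, under regularity conditions and as the grid is refined, each position converges to some token embedding. They also found empirically that feeding the predictor its own output several times per step lowers Gen.~PPL.

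Valid tokens, however, need not form a plausible sentence. MSE and CE both lead to the posterior mean, and the mean of two plausible sentences rounds to a mixture of the two. Gen.~PPL penalizes exactly this kind of output, so controlling it requires an \emph{upper} bound on the probability of unlikely sentences. Guarantees in total variation do not provide one for very unlikely sentences, and the known ones for general data need a number of steps that grows polynomially with the length. This leads to the following question:
\begin{quote}
\emph{Is there a continuous regression objective under which a few deterministic steps generate no sentence much more often than the data distribution does?}
\end{quote}

\subsection{Contributions}

We show that there is. The objective is a bounded version of the MSE whose scale is tied to the step size. It needs no teacher model and no simulation during training. Our results are as follows.

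\begin{itemize}
\item \emph{A ceiling for every sentence.} With a minimizer of the population loss, a geometric grid and a matched initial variance, the Euler sampler converges to a sentence of positive data probability. Its law is at most $c_0\,p^b$ pointwise (Theorem~\ref{thm:exact}). The data distribution is arbitrary, and the exponent cannot be increased (Proposition~\ref{prop:sharp}).

\item \emph{A number of steps and an error tolerance that do not depend on the length.} Theorem~\ref{thm:robust} treats finitely many steps and arbitrary measurable predictors. It assumes only that a conditional excess loss, per token, is small at the visited states. The tolerance is exponentially small in the number of steps. When single-token changes have a bounded effect on $\log p$, the sampler is close to the optimal Gen.~PPL--entropy frontier (Corollary~\ref{cor:ppl}). The posterior mean does not satisfy Theorem~\ref{thm:robust}: with a vanishing per-token error, it can produce garbled sentences with probability tending to one (Proposition~\ref{prop:mse}).

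\item \emph{A provable role for self-conditioning.} Iterating the exact MSE predictor on its own output, from a slightly perturbed copy of the previous prediction, is gradient descent for our loss. Run to convergence, it gives the same density bound, up to a factor arbitrarily close to one (Theorem~\ref{thm:refine}). We do not bound the number of iterations.
\end{itemize}

To our knowledge, Theorem~\ref{thm:robust} is the first pointwise upper bound on the output law of a deterministic flow sampler that holds for arbitrary data, at a dimension-free number of steps, and without derivative assumptions on the learned predictor.

\subsection{Related work}

\paragraph{Theory for DLMs.}
\citet{feng} showed that masked DLMs reach near-optimal perplexity in a length-independent number of steps on $n$-gram languages. For general distributions, \citet{chenwang} bounded the forward Kullback--Leibler (KL) error of uniform and Gaussian diffusion, with a number of calls proportional to the dual total correlation. That quantity can be linear in the length, and forward KL does not control Gen.~PPL.

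\paragraph{Theory for continuous diffusion models.}
The deterministic Euler sampler converges in total variation in a number of steps nearly linear in the ambient or intrinsic dimension, given accurate scores and accurate score derivatives \citep{liwei,liang}. \citet{dupuis} proved a reverse KL bound in continuous time, and \citet{renyi} proved R\'enyi bounds for a stochastic sampler. Outputs that fall between modes were studied by \citet{aithal} and \citet{ashiq}, and Proposition~\ref{prop:mse} is an instance of this effect. If the score is accurate only on average under the noised data, polynomially many calls are necessary \citep{xun}. Our accuracy condition is instead imposed along the sampler's trajectory.

\paragraph{Implicit solvers and self-conditioning.}
A step of our sampler is an implicit Euler-type step for the MSE predictor. The closest work is that of \citet{proxdm}, who discretize the reverse SDE implicitly and learn the resulting proximal maps. Their sampler is stochastic, and their KL bound assumes smoothness and needs a dimension-dependent number of steps. \citet{forward} study implicit evaluation for the ODE and prove first-order convergence for smooth predictors. Self-conditioning \citep{analog} was analyzed as a contractive fixed-point iteration by \citet{yoo}. We do not assume contractivity.

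\paragraph{Origins of the loss and of the proof.}
The Gaussian kernel loss is known in robust regression as correntropy \citep{correntropy}. With a vanishing width it is the proximal matching loss of \citet{lpn}, also used by \citet{proxdm}. Comparing the sampler's density with a Gaussian mixture, step by step, follows \citet{liwei} and \citet{convergeflow}. Bounding a Jacobian determinant by a trace on a set of minimizers is the idea of the Alexandrov--Bakelman--Pucci method; see \citet{cabre}.

\section{Background}
\label{sec:background}

\subsection{Flow matching on token embeddings}

Let $V\ge2$, and let the token embeddings $e_1,\dots,e_V\in\bR^d$ satisfy $\|e_j\|\le1$ and $\|e_j-e_{j'}\|\ge\Delta>0$ for $j\ne j'$. All norms are Euclidean. A sentence $s\in[V]^L$ is represented by the concatenation $e_s\in\bR^D$ of its token embeddings, where $D=Ld$. We write $p$ for the data distribution, $\bar e\defn\bE_{s\sim p}[e_s]$ for its mean, and $\dH$ for the Hamming distance.

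Flow matching uses the path $x_t=\alpha_te_s+\sigma_tz$, with $s\sim p$ and independent $z\sim\cN(0,I)$. In the variables $y=x_t/\sigma_t$ and $\lambda=\alpha_t/\sigma_t$, it reads $y=\lambda e_s+z$.

\paragraph{Training.}
The MSE is minimized by the posterior mean
\begin{align*}
\mu(y,\lambda)\defn\bE[e_s\mid\lambda e_s+z=y].
\end{align*}
Minimizing the token-level CE and averaging the embeddings gives the same predictor.

\paragraph{Inference.}
Given a grid $0=\lambda_0<\lambda_1<\dots<\lambda_N$ and predictors $u_k:\bR^D\to\bR^D$, the Euler sampler starts from a Gaussian $y_0$ and computes
\begin{align}\label{eq:euler}
y_{k+1}=y_k+(\lambda_{k+1}-\lambda_k)\,u_k(y_k),\qquad 0\le k<N.
\end{align}
It makes $N$ network calls. The output $\wh s$ is obtained by rounding each position of $y_N/\lambda_N$ to a nearest token embedding. We denote its law by $q$.

\subsection{Evaluation metrics}

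We take $p$ itself as the reference model. With $H$ the Shannon entropy,
\begin{align}\label{eq:ppl}
\log\GenPPL(q)\defn\frac1L\,\bE_{s\sim q}\Bigl[\log\frac1{p(s)}\Bigr]=\frac{H(q)}L+\frac{\KL(q\,\|\,p)}L.
\end{align}
Thus no sampler has a log Gen.~PPL below its own entropy per token. A sampler that nearly attains this bound cannot be improved much without losing entropy.

\section{ModeFlow}
\label{sec:result}

\subsection{Framework and convergence theory}

Fix a relative step size $h\in(0,1]$ and a first level $\lambda_1>0$. We run \eqref{eq:euler} with
\begin{align}\label{eq:setup}
\lambda_{k+1}=(1+h)\lambda_k\quad(k\ge1),\qquad y_0\sim\cN(0,I/b),\qquad b\defn\frac{2}{(1+h)(2+h)}.
\end{align}
Note that $1-3h/2\le b<1$. The first call sees pure noise, and its target is the constant $\bar e$. For $k\ge1$, the predictor is trained with
\begin{align}\label{eq:loss}
\ell_k(u)\defn\bE_{s,z}\Bigl[1-\exp\Bigl(-\frac{h\lambda_k^2}{2}\,\bigl\|u(\lambda_ke_s+z)-e_s\bigr\|^2\Bigr)\Bigr].
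\end{align}
After rescaling, this loss tends to the MSE as $h\to0$.

\paragraph{The optimal predictor.}
For $y,u\in\bR^D$, define
\begin{align}\label{eq:G}
G_k(y,u)\defn-\log\sum_sp(s)\exp\Bigl(-\frac12\|y-\lambda_ke_s\|^2-\frac{h\lambda_k^2}2\|u-e_s\|^2\Bigr),\qquad G_k^\star(y)\defn\min_uG_k(y,u).
\end{align}
Then $\ell_k(u)=1-(2\pi)^{-D/2}\int e^{-G_k(y,u(y))}\diff y$. Hence $u_k$ minimizes $\ell_k$ exactly when $u_k(y)$ minimizes $G_k(y,\cdot)$ for almost every $y$. In words, the predictor returns a mode of the posterior after smoothing at scale $1/(\sqrt h\lambda_k)$. It averages over nearby sentences and chooses among distant ones. A minimizer is a convex combination of the $e_s$, so it has the embedding-weighted form used in ConvergeFlow.

\paragraph{Provable convergence to sentences.}
Our first result concerns exact minimizers. It is proved in Appendix~\ref{app:exact}.

\begin{theorem}[Pointwise ceiling]\label{thm:exact}
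Let $p$ be any distribution on $[V]^L$. Run \eqref{eq:euler} under \eqref{eq:setup}, where $u_0\equiv\bar e$ and each $u_k$, $k\ge1$, minimizes $\ell_k$ over measurable functions. Put $c_0\defn e^{\lambda_1^2L/2}$, and let $\varphi$ be the density of $\cN(0,I/b)$. For every $N\ge1$, the state $y_N$ has a density $q_N$ with
\begin{align}\label{eq:density}
q_N(y)\le c_0\sum_sp(s)^b\,\varphi(y-\lambda_Ne_s).
\end{align}
Moreover, as $N\to\infty$ with $h$ fixed, $y_N/\lambda_N$ converges almost surely to $e_S$ for a random sentence $S$, and
\begin{align}\label{eq:limit}
\bP\{S=s\}\le c_0\,p(s)^b\qquad\text{for all }s\in[V]^L.
\end{align}
\end{theorem}

The step size need not be small, and $c_0\to1$ as $\lambda_1\to0$. By \eqref{eq:limit}, the limit is never a sentence of probability zero. The same bound makes the sampler consistent: the total variation distance from the law of $S$ to $p$ is at most
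\[
c_0\sum_sp(s)^b-1\le c_0V^{3hL/2}-1.
\]

\paragraph{Finitely many steps and inexact predictors.}
We measure the error of a prediction $u$ at a state $y$ by $G_k(y,u)-G_k^\star(y)$. This is the logarithm of the ratio between the best conditional expected kernel value in \eqref{eq:loss} and the achieved one. The next theorem is proved in Appendix~\ref{app:robust}.

\begin{theorem}[Stability at a length-independent number of steps]\label{thm:robust}
Let $\veps\in(0,1/2]$ and $B\ge1$. In \eqref{eq:setup}, take $h=\veps/3$ and $\lambda_1^2=\veps/2$. Let $N$ be the least integer with $\lambda_N^2\Delta^2\ge32\,(B+\log(4V/\veps))$, so that
\begin{align*}
N=O\Bigl(\frac1\veps\log\frac{B+\log V}{\veps\Delta}\Bigr),\qquad\text{and put}\qquad\delta\defn\frac\veps4\Bigl(\frac{\veps}{48Nd}\Bigr)^{4N}.
\end{align*}
Let $p$ be any distribution on $[V]^L$, and run \eqref{eq:euler} with any Borel predictors $u_0,\dots,u_{N-1}$. Let $\cE$ be the event that
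\begin{align}\label{eq:event}
\lambda_1^2\|u_0(y_0)-\bar e\|^2<\delta L\qquad\text{and}\qquad G_k\bigl(y_k,u_k(y_k)\bigr)-G_k^\star(y_k)\le\delta L\quad(1\le k<N).
\end{align}
Then, for every sentence $s$,
\begin{align}\label{eq:robust}
\bP\{\wh s=s,\ \cE\}\le e^{\veps L}\max_{s'}\ p(s')^{1-\veps}\,e^{-B\,\dH(s,s')}.
\end{align}
\end{theorem}

Neither $N$ nor $\delta$ depends on $L$ or $p$. The predictors may be discontinuous, and may even collapse the state onto a lattice. Ordinary accuracy per token is sufficient. Indeed, $\nabla_u^2G_k\preceq h\lambda_k^2I$, so $\cE$ occurs whenever each prediction is at squared distance less than $\delta L/\lambda_N^2$ from an optimal one.

The maximum in \eqref{eq:robust} accounts for the few tokens that may be rounded incorrectly. It disappears under a mild condition on $p$.

\begin{corollary}[Near-optimal Gen.~PPL]\label{cor:ppl}
In Theorem~\ref{thm:robust}, suppose that $\cE$ holds almost surely, that $p$ has full support, and that changing one token changes $\log p$ by at most $B$. Then $q(s)\le e^{\veps L}p(s)^{1-\veps}$ for all $s$, and
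\begin{align*}
\frac{H(q)}L\le\log\GenPPL(q)\le\frac1{1-\veps}\Bigl(\frac{H(q)}L+\veps\Bigr).
\end{align*}
\end{corollary}

To see this, use $p(s')\le e^{B\dH(s,s')}p(s)$ in \eqref{eq:robust}, take logarithms, average over $q$, and apply \eqref{eq:ppl}. The condition allows arbitrary long-range dependence. Any $p$ with full support satisfies it with $B=1+\log(1/\min_sp(s))$, and $N$ grows only like $\log B$.

\paragraph{Why the loss matters.}
The posterior mean does not satisfy \eqref{eq:robust}, even for a language of two sentences. The proof is in Appendix~\ref{app:mse}.

\begin{proposition}\label{prop:mse}
Let $V=2$ and $d=1$, with embeddings $\pm1$, and let $p$ be uniform on the two constant sentences. Call a sentence \emph{mixed} if each token fills at least $L/3$ positions. Run \eqref{eq:euler} on any grid, from $y_0\sim\cN(0,\kappa I)$ with any $\kappa>0$.
\begin{enumerate}
\item[(a)] If $u_k=\mu(\cdot,\lambda_k)$ and $L$ exceeds an absolute constant, then $\bP\{\wh s\text{ is mixed}\}\ge\frac14(1+\lambda_N^2L)^{-N}$.
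\item[(b)] Fix the grid and $\kappa$. There are predictors with values in $[-1,1]^L$, everywhere within $L^{-1/3}$ of $\mu(\cdot,\lambda_k)$ in each coordinate, for which $\bP\{\wh s\text{ is mixed}\}\to1$ as $L\to\infty$.
\end{enumerate}
\end{proposition}

For the same language, apply Theorem~\ref{thm:robust} with $B=6$ and $\veps=1/4$. Errors of the size in (b) satisfy \eqref{eq:event} for large $L$. So ModeFlow, with a constant number of steps, outputs a mixed sentence with probability at most $2^Le^{L/4-2L}\le e^{-L}$. By (a), even the exact posterior mean needs $\Omega(L/\log L)$ steps to match this when $\lambda_N$ is polynomial in $L$.

\paragraph{Limits of the guarantee.}
The exponent in Theorem~\ref{thm:exact} is exact, and there is no matching lower bound on probabilities. The proof is in Appendix~\ref{app:sharp}.

\begin{proposition}\label{prop:sharp}
Fix $h$ and $\lambda_1$, and consider Theorem~\ref{thm:exact} with $L=d=1$.
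\begin{enumerate}
\item[(a)] There is a sequence of distributions on two tokens with $p(2)\to0$ and $\bP\{S=2\}=p(2)^{b+o(1)}$.
\item[(b)] There is a distribution with full support on three tokens for which one token is never the limit.
\end{enumerate}
\end{proposition}

\subsection{Sampling with self-conditioning}

The density bound can also be obtained from an MSE predictor, without retraining. Given a tentative prediction $u$, evaluate the posterior mean at the state to which $u$ would lead:
\begin{align}\label{eq:sc}
\mu_k^{\mathsf{sc}}(y,u)\defn\mu\Bigl(\frac{y+h\lambda_ku}{\sqrt{1+h}},\ \sqrt{\lambda_k\lambda_{k+1}}\Bigr).
\end{align}
This is a self-conditioned predictor with input $u$. We now write $u_k$ for the prediction used at step $k$, starting with $u_0=\bar e$. For $k\ge1$ we set
\begin{align}\label{eq:refine}
u_k^{0}=u_{k-1}+\zeta_k,\qquad u_k^{j+1}=\mu_k^{\mathsf{sc}}(y_k,u_k^j),\qquad u_k=\lim_{j\to\infty}u_k^j.
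\end{align}
This combines reuse of the previous prediction with the iterative refinement of \citet{convergeflow}. The small perturbation $\zeta_k$ only affects which fixed point is selected. The following theorem is proved in Appendix~\ref{app:refine}.

\begin{theorem}[Converged refinement]\label{thm:refine}
Let $p$ be arbitrary, let $N\ge1$ and $\iota>0$, and assume \eqref{eq:setup}. Draw the $\zeta_k$ independently and uniformly from the centered ball of radius $\min\{1,\iota/(3N\lambda_N^2\sqrt L)\}$. With the exact posterior mean in \eqref{eq:sc}, the limits in \eqref{eq:refine} exist almost surely for $1\le k<N$, and \eqref{eq:density} holds with $c_0e^{\iota}$ in place of $c_0$. With the parameters of Theorem~\ref{thm:robust} and $\iota\le\veps L/2$, the right-hand side of \eqref{eq:robust} bounds $\bP\{\wh s=s\}$.
\end{theorem}

Refinement finds only a local minimum of $G_k(y_k,\cdot)$ in general. The warm start is what makes a local minimum sufficient. We do not claim that a trained self-conditioned network computes \eqref{eq:sc}.

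\section{Discussion}
\label{sec:discussion}

A continuous regression loss can control which sentences a deterministic flow generates, at a number of steps that does not grow with their length. Several questions remain. First, we have not shown that training achieves \eqref{eq:event}. The condition concerns the states visited by the sampler, and the gradient of \eqref{eq:loss} may be very noisy when $hL$ is large. We report no experiments. Second, the tolerance $\delta$ is exponentially small in $N$, so Theorem~\ref{thm:robust} is informative mainly about the dependence on length. A polynomial tolerance may be possible for Gen.~PPL alone. Third, the number of refinements needed in Theorem~\ref{thm:refine} is unknown. Finally, Proposition~\ref{prop:sharp}(b) shows that rare sentences can be lost. It would be interesting to find a regression loss that bounds probabilities from both sides.

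\appendix

\section{Proofs of theorems and propositions}

We use two standard facts. The Gibbs variational principle states that, for any function $E$ on sentences,
\begin{align}\label{eq:gibbs}
-\log\sum_sp(s)e^{-E(s)}=\min_\nu\bigl\{\KL(\nu\,\|\,p)+\bE_\nu[E]\bigr\},
\end{align}
with the minimum attained at $\nu\propto pe^{-E}$. The area formula implies that, for a $C^1$ map $\Psi:\bR^D\to\bR^D$, a Borel set $W$ and a Borel function $f\ge0$,
\begin{align}\label{eq:area}
\int_{\Psi(W)}f(y)\,\diff y\le\int_Wf(\Psi(w))\,|\det\nabla\Psi(w)|\,\diff w.
\end{align}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

The proof has four steps. The idea is that $bG_k$ rises along a trajectory by at most the logarithm of the volume expansion.

\paragraph{Step 1: The backward map.}
For $k\ge1$, define
\begin{align*}
F_k(w)\defn\log\sum_sp(s)\exp\Bigl(\lambda_k\langle w,e_s\rangle-\frac{(1+h)\lambda_k^2}2\|e_s\|^2\Bigr).
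\end{align*}
Let $\nu_{k,w}$ be the law on sentences proportional to the summands. Then $\nabla F_k(w)$ and $C_k(w)\defn\nabla^2F_k(w)$ are the mean and covariance of $\lambda_ke_s$ under $\nu_{k,w}$. Put
\[
\Psi_k(w)\defn w-h\nabla F_k(w).
\]
We parameterize a prediction $u$ at the state $y$ by the next state $w=y+h\lambda_ku$. Expanding the squares in \eqref{eq:G} gives
\begin{align}\label{eq:g}
G_k(y,u)=g_k(y,w)\defn\frac12\|y\|^2+\frac1{2h}\|w-y\|^2-F_k(w),
\end{align}
and therefore
\begin{align}\label{eq:deriv}
h\nabla_wg_k(y,w)=\Psi_k(w)-y,\qquad h\nabla_w^2g_k(y,w)=I-hC_k(w)=\nabla\Psi_k(w).
\end{align}
At a minimizer we thus have $y=\Psi_k(w)$, $u=\nabla F_k(w)/\lambda_k$ and $hC_k(w)\preceq I$.

\paragraph{Step 2: Three bounds on $G_k$.}

\begin{lemma}\label{lem:energy}
Let $w\in\bR^D$, $y=\Psi_k(w)$ and $u=\nabla F_k(w)/\lambda_k$. Then
\[
b\,G_{k+1}(w,u)\le b\,G_k(y,u)+h\Tr\,C_k(w).
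\]
\end{lemma}

\begin{proof}
Write $\nu=\nu_{k,w}$, $C=C_k(w)$ and $m=\lambda_ku$. Since $w=y+hm$, the minimizer in \eqref{eq:gibbs} for $G_k(y,u)$ is $\nu$. Under $\nu$, the vector $\lambda_ke_s$ has mean $m$ and covariance $C$, so
\[
G_k(y,u)=\KL(\nu\,\|\,p)+\tfrac12\|y-m\|^2+\tfrac{1+h}2\Tr\,C.
\]
Using the same $\nu$ as a trial law for $G_{k+1}(w,u)$, with $\lambda_{k+1}=(1+h)\lambda_k$, gives
\[
G_{k+1}(w,u)\le\KL(\nu\,\|\,p)+\tfrac12\|w-(1+h)m\|^2+\tfrac{(1+h)^3}2\Tr\,C.
\]
Finally, $w-(1+h)m=y-m$ and $\frac12[(1+h)^3-(1+h)]=h/b$.
\end{proof}

At the first level, the trial law $\nu=p$ gives $G_1(y,\bar e)\le\frac12\|y-\lambda_1\bar e\|^2+\frac{1+h}2\lambda_1^2L$. Since $b(1+h)\le1$,
\begin{align}\label{eq:init}
\varphi(y-\lambda_1\bar e)\le c_0\,(b/2\pi)^{D/2}\,e^{-bG_1(y,\bar e)}.
\end{align}
At the last level, we drop the second square in \eqref{eq:G} and use subadditivity of $t\mapsto t^\beta$. For all $\beta\in(0,1]$ and all $y,u$,
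\begin{align}\label{eq:term}
e^{-\beta G_N(y,u)}\le\sum_sp(s)^\beta e^{-\beta\|y-\lambda_Ne_s\|^2/2}.
\end{align}

\paragraph{Step 3: The density bound.}
From now on $u_k$ also denotes the prediction used at step $k$. For $\iota\ge0$, call a trajectory of \eqref{eq:euler} \emph{$\iota$-admissible} if $u_0=\bar e$ and, for $1\le k<N$,
\begin{align}\label{eq:adm}
y_k=\Psi_k(y_{k+1}),\qquad hC_k(y_{k+1})\preceq I,\qquad G_k(y_k,u_k)\le G_k(y_k,u_{k-1})+\iota/N.
\end{align}

\begin{lemma}\label{lem:adm}
Suppose that a possibly randomized sampler satisfies \eqref{eq:setup} and is almost surely $\iota$-admissible. Then \eqref{eq:density} holds with $c_0e^\iota$ in place of $c_0$.
\end{lemma}

\begin{proof}
An admissible trajectory is a continuous function of its endpoint $y_N$. In particular $y_1=\Psi(y_N)$, where $\Psi\defn\Psi_1\circ\dots\circ\Psi_{N-1}$. The set $W$ of admissible endpoints is therefore closed.

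Take $y_N\in W$, and write $T\defn\sum_{k=1}^{N-1}h\Tr\,C_k(y_{k+1})$. Each matrix $I-hC_k(y_{k+1})$ is positive semidefinite. Applying $t\le e^{t-1}$ to its eigenvalues gives
\[
0\le\det\nabla\Psi(y_N)\le e^{-T}.
\]
Lemma~\ref{lem:energy} and the last condition in \eqref{eq:adm} telescope to
\[
bG_N(y_N,u_{N-1})\le bG_1(y_1,\bar e)+T+\iota.
\]
Combining these two bounds with \eqref{eq:init} and \eqref{eq:term}, we obtain
\[
\varphi\bigl(\Psi(y_N)-\lambda_1\bar e\bigr)\det\nabla\Psi(y_N)\le c_0e^\iota\sum_sp(s)^b\varphi(y_N-\lambda_Ne_s).
\]
For a Borel set $A$, the event $y_N\in A$ almost surely implies $y_1\in\Psi(A\cap W)$. Since $y_1$ has density $\varphi(\cdot-\lambda_1\bar e)$, the claim follows from \eqref{eq:area}.
\end{proof}

We now prove \eqref{eq:density} by induction on $N$. If $y_1,\dots,y_{N-1}$ have densities, then almost surely each of $u_1,\dots,u_{N-1}$ is a global minimizer of $G_k(y_k,\cdot)$. By Step~1 the trajectory is $0$-admissible, and Lemma~\ref{lem:adm} applies.

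\paragraph{Step 4: Convergence.}
By \eqref{eq:density} and the Borel--Cantelli lemma, almost surely for all large $k$ there is $s_k$ with $p(s_k)>0$ and $\|y_k-\lambda_ke_{s_k}\|^2\le\lambda_k$. In each term of \eqref{eq:G}, the two squares sum to at least $\frac h{2(1+h)}\|y-\lambda_ku\|^2$. Hence
\[
\frac h{2(1+h)}\|y_k-\lambda_ku_k\|^2\le G_k(y_k,u_k)\le G_k(y_k,e_{s_k})\le\log\frac1{p(s_k)}+\frac{\lambda_k}2.
\]
It follows that
\[
\frac{y_{k+1}}{\lambda_{k+1}}-\frac{y_k}{\lambda_k}=\frac h{1+h}\Bigl(u_k-\frac{y_k}{\lambda_k}\Bigr)\to0.
\]
The $e_s$ are $\Delta$-separated, so $s_k$ is eventually equal to some $S$, and $y_k/\lambda_k\to e_S$. Fatou's lemma and \eqref{eq:density} give
\[
\bP\{S=s\}\le\liminf_{N\to\infty}\bP\{\|y_N/\lambda_N-e_s\|<\Delta/2\}\le c_0\,p(s)^b.
\]
This completes the proof.

\subsection{Proof of Theorem~\ref{thm:robust}}\label{app:robust}

The states may now have no density. We therefore bound the probability of a set by the reference mass of a small neighborhood of it. The proof has five steps.

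\paragraph{Step 1: The induction hypothesis.}
Let $A^r$ be the open $r$-neighborhood of a set $A$, and let $\bB(o,R)$ be the open ball with center $o$ and radius $R$. Set $\theta\defn\veps/(16Nd)$ and
\begin{align*}
b_k\defn b(1-\theta)^{3(k-1)},\qquad r_1\defn\sqrt{\delta L},\qquad R_k\defn\frac{3r_k}{\theta^2},\qquad r_{k+1}\defn3R_k.
\end{align*}
Define the measures $Q_k(A)\defn\bP\{y_k\in A,\ \cE\}$ and $\Gamma_k(\diff y)\defn e^{-b_kG_k^\star(y)}\diff y$. We shall prove that, for $1\le k\le N$ and all Borel $A$,
\begin{align}\label{eq:ind}
Q_k(A)\le M_k\,\Gamma_k(A^{r_k}),\qquad M_1\defn c_0(b/2\pi)^{D/2},\quad M_{k+1}\defn M_ke^{2\theta D+R_k^2}.
\end{align}
On $\cE$, the state $y_1$ is at distance less than $r_1$ from $y_0+\lambda_1\bar e$. So the case $k=1$ follows from \eqref{eq:init}.

We also need a continuity estimate. For all $y,y',w$,
\begin{align}\label{eq:cont}
g_k(y',w)\ge(1-\theta)\,g_k(y,w)-\frac{\|y-y'\|^2}{h\theta}.
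\end{align}
To verify it, write $g_k(y,w)=-\log\sum_sp(s)e^{-E_s(y)}$, where
\[
E_s(y)=\frac12\|y-\lambda_ke_s\|^2+\frac1{2h}\|w-y-h\lambda_ke_s\|^2.
\]
The inequality $\|a+a'\|^2\ge(1-\theta)\|a\|^2-\|a'\|^2/\theta$ and $h\le1$ give $E_s(y')\ge(1-\theta)E_s(y)-\|y-y'\|^2/(h\theta)$. Jensen's inequality gives $\sum_sp(s)e^{-(1-\theta)E_s}\le(\sum_sp(s)e^{-E_s})^{1-\theta}$. Together these prove \eqref{eq:cont}. Minimizing over $w$ shows that $G_k^\star$ satisfies the same estimate.

\paragraph{Step 2: A penalized exact step.}
Assume \eqref{eq:ind} for some $k<N$, and write $r=r_k$ and $R=R_k$. Fix a center $o\in\bR^D$. Let $A_o$ be the set of $y$ whose next state $w_0=y+h\lambda_ku_k(y)$ satisfies
\[
w_0\in\bB(o,R)\qquad\text{and}\qquad g_k(y,w_0)\le G_k^\star(y)+r^2.
\]
Since $\delta L\le r^2$, we have
\begin{align}\label{eq:pull}
Q_{k+1}(\bB(o,R))\le Q_k(A_o)\le M_k\Gamma_k(A_o^r).
\end{align}

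Take $\wt y\in A_o^r$, and choose $y\in A_o$ with $\|y-\wt y\|<r$. Let $w_0$ be the next state of $y$, and let $w$ be a global minimizer of the coercive function
\[
w\mapsto g_k(\wt y,w)+\frac\theta{2h}\|w-o\|^2.
\]
By \eqref{eq:deriv}, the first- and second-order conditions are
\begin{align}\label{eq:opt}
\wt y=\wt\Psi(w)\defn\Psi_k(w)+\theta(w-o),\qquad\nabla\wt\Psi(w)=(1+\theta)I-hC_k(w)\succeq0.
\end{align}
The map $\wt\Psi$ is smooth and does not depend on the learned predictor.

Next we locate $w$. Put $t=\|w-o\|$. Comparing $w$ with $w_0$ and using \eqref{eq:g},
\begin{align*}
\frac\theta{2h}(t^2-R^2)&\le g_k(\wt y,w_0)-g_k(\wt y,w)\\
&=g_k(y,w_0)-g_k(y,w)+\frac1h\langle\wt y-y,\,w-w_0\rangle\le r^2+\frac rh(t+R).
\end{align*}
If $t>R$, then $r^2\le r(t+R)/(2h)$, and dividing by $t+R$ gives $t-R\le3r/\theta=\theta R$. In all cases,
\begin{align}\label{eq:near}
\|w-o\|\le(1+\theta)R.
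\end{align}
In particular, $\|\wt y-\Psi_k(w)\|\le2\theta R$.

\paragraph{Step 3: Comparison of the reference densities.}
We apply \eqref{eq:cont} three times:
\begin{align*}
G_k^\star(\wt y)&\overset{\text{(i)}}\ge(1-\theta)\,g_k(y,w_0)-r^2-\frac{r^2}{h\theta}\\
&\ge(1-\theta)^2g_k(\wt y,w_0)-\frac{3r^2}{h\theta}\\
&\overset{\text{(ii)}}\ge(1-\theta)^2g_k(\wt y,w)-\frac{3r^2}{h\theta}-\frac{\theta R^2}{2h}\\
&\ge(1-\theta)^3g_k(\Psi_k(w),w)-\frac{3r^2}{h\theta}-\frac{\theta R^2}{2h}-\frac{4\theta R^2}h.
\end{align*}
Here (i) also uses $y\in A_o$, and (ii) uses the minimality of $w$. Since $r=\theta^2R/3$ and $\theta/h\le3/16$, the error terms total at most $5\theta R^2/h\le R^2$. We multiply by $b_k\le1$ and apply Lemma~\ref{lem:energy}. As $b_{k+1}\le b$, this gives
\begin{align}\label{eq:comp}
b_kG_k^\star(\wt\Psi(w))\ge b_{k+1}G_{k+1}^\star(w)-h\Tr\,C_k(w)-R^2.
\end{align}

Let $W$ be the closed set of all $w$ that satisfy \eqref{eq:near}, \eqref{eq:comp} and $\nabla\wt\Psi(w)\succeq0$. We have shown that $A_o^r\subseteq\wt\Psi(W)$. On $W$,
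\[
0\le\det\nabla\wt\Psi(w)\le e^{\theta D-h\Tr\,C_k(w)}.
\]
Hence \eqref{eq:area} and \eqref{eq:comp} give $\Gamma_k(A_o^r)\le e^{\theta D+R^2}\Gamma_{k+1}(W)$. With \eqref{eq:pull}, we conclude that for every center $o$,
\begin{align}\label{eq:ball}
Q_{k+1}(\bB(o,R))\le M_ke^{\theta D+R^2}\,\Gamma_{k+1}\bigl(\bB(o,(1+\theta)R)\bigr).
\end{align}

\paragraph{Step 4: From balls to arbitrary sets.}
Let $A$ be Borel, and let $v$ be the volume of a ball of radius $R$. We integrate \eqref{eq:ball} over $o\in A^R$. By Fubini's theorem,
\begin{align*}
\int_{A^R}Q_{k+1}(\bB(o,R))\,\diff o&\ge v\,Q_{k+1}(A),\\
\int_{A^R}\Gamma_{k+1}\bigl(\bB(o,(1+\theta)R)\bigr)\,\diff o&\le(1+\theta)^Dv\,\Gamma_{k+1}(A^{3R}).
\end{align*}
Since $(1+\theta)^D\le e^{\theta D}$, this proves \eqref{eq:ind} for $k+1$.

\paragraph{Step 5: Decoding.}
The choices of $h$, $\lambda_1$, $\theta$ and $\delta$ give $c_0=e^{\veps L/4}$, $4N\theta D=\veps L/4$, and
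\begin{align*}
r_N^2\le\Bigl(\frac3\theta\Bigr)^{4N}\delta L=\frac{\veps L}4,\qquad\sum_{k<N}R_k^2\le\frac{r_N^2}8,\qquad b_N\ge1-\veps\ge\frac12,\qquad\Bigl(\frac b{b_N}\Bigr)^{D/2}\le e^{2N\theta D}.
\end{align*}
Let $A$ be the set of final states decoded as $s$, and let $\xi\sim\cN(0,I/b_N)$. For $s'\ne s$, the set $A$ lies in a half-space at distance $\lambda_N\|e_s-e_{s'}\|/2$ from $\lambda_Ne_{s'}$. Also $\|e_s-e_{s'}\|^2\ge\Delta^2\dH(s,s')$. The Gaussian tail bound and $(a-r)_+^2\ge a^2/2-r^2$ therefore give, for all $s'$,
\begin{align}\label{eq:tail}
\bP\{\lambda_Ne_{s'}+\xi\in A^{r_N}\}\le\exp\Bigl(\frac{r_N^2}2-\frac{\lambda_N^2\Delta^2}{32}\dH(s,s')\Bigr)\le e^{r_N^2/2}\Bigl(\frac{\veps e^{-B}}{4V}\Bigr)^{\dH(s,s')}.
\end{align}
Combining \eqref{eq:ind}, \eqref{eq:term} with $\beta=b_N$, and \eqref{eq:tail}, we arrive at
\[
\bP\{\wh s=s,\ \cE\}\le c_0\,e^{4N\theta D+r_N^2}\sum_{s'}p(s')^{1-\veps}e^{-B\dH(s,s')}\Bigl(\frac\veps{4V}\Bigr)^{\dH(s,s')}.
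\]
The prefactor is at most $e^{3\veps L/4}$, and $\sum_{s'}(\veps/4V)^{\dH(s,s')}\le(1+\veps/4)^L\le e^{\veps L/4}$. This proves \eqref{eq:robust}.

\subsection{Proof of Theorem~\ref{thm:refine}}\label{app:refine}

Bayes' rule shows that $\mu_k^{\mathsf{sc}}(y,u)=\nabla F_k(y+h\lambda_ku)/\lambda_k$. By \eqref{eq:deriv},
\begin{align}\label{eq:gd}
\nabla_uG_k(y,u)=h\lambda_k^2\bigl(u-\mu_k^{\mathsf{sc}}(y,u)\bigr),\qquad\nabla_u^2G_k\preceq h\lambda_k^2I.
\end{align}
So \eqref{eq:refine} is gradient descent, and each iteration decreases $G_k(y_k,\cdot)$ by at least $\frac12h\lambda_k^2\|u_k^{j+1}-u_k^j\|^2$.

We verify \eqref{eq:adm} by induction on $k$. If it holds almost surely at the earlier steps, then $y_k$ has a density by Lemma~\ref{lem:adm}.

\paragraph{Convergence.}
Fixed points of $\mu_k^{\mathsf{sc}}(y_k,\cdot)$ correspond to points of $\Psi_k^{-1}(y_k)$, which is compact because $\nabla F_k$ is bounded. By Sard's theorem, $y_k$ is almost surely a regular value of $\Psi_k$, so there are finitely many fixed points. The iterates are bounded, and their increments tend to zero because $G_k\ge0$. Their accumulation points thus form a connected set of fixed points, which must be a single point. This gives the limit and the first condition in \eqref{eq:adm}.

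\paragraph{Stability.}
We use Theorem~2 of \citet{saddle}: if a $C^1$ self-map of a Euclidean space has an everywhere invertible derivative, then the initial points whose orbits converge to a fixed point with spectral radius greater than one form a null set.

Let $\mathcal A$ be the affine hull of $\{e_s:p(s)>0\}$. If it is a point, then $C_k=0$ and there is nothing to prove. Otherwise, $\mu_k^{\mathsf{sc}}(y_k,\cdot)$ takes values in $\mathcal A$ and depends only on the orthogonal projection of its argument onto $\mathcal A$. Its derivative $hC_k$ is positive definite along $\mathcal A$ and vanishes on the orthogonal directions. Given the past, the projection of $u_k^0$ has a density on $\mathcal A$. Hence $hC_k(y_{k+1})\preceq I$ almost surely.

\paragraph{Descent.}
Both $u_{k-1}$ and the values of $\mu_k^{\mathsf{sc}}$ have norm at most $\sqrt L$. By \eqref{eq:gd}, $\|\nabla_uG_k\|\le3\lambda_N^2\sqrt L$ on the segment from $u_{k-1}$ to $u_k^0$. Therefore
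\[
G_k(y_k,u_k)\le G_k(y_k,u_k^0)\le G_k(y_k,u_{k-1})+\iota/N.
\]

The trajectory is $\iota$-admissible, and Lemma~\ref{lem:adm} gives the density bound. For the last claim, integrate that bound over the states decoded as $s$. The computation in Step~5 of Appendix~\ref{app:robust}, with $b$ in place of $b_N$ and no enlargement, gives \eqref{eq:robust} with the factor $c_0e^{\iota+\veps L/4}\le e^{\veps L}$.

\subsection{Proof of Proposition~\ref{prop:mse}}\label{app:mse}

Let $\mathbf 1$ be the all-ones vector, and let $\bar y$ be the average of the coordinates of $y$. Here $\mu(y,\lambda)=\tanh(\lambda L\bar y)\mathbf 1$. Predictions parallel to $\mathbf 1$ leave $y^\perp\defn y_0-\bar y_0\mathbf 1$ unchanged, and $y^\perp$ is independent of $\bar y_0\sim\cN(0,\kappa/L)$.

Let $\mathcal M$ be the event that at least $L/3$ coordinates of $y^\perp$ exceed $\sqrt\kappa/10$ and at least $L/3$ are below $-\sqrt\kappa/10$. Its probability depends only on $L$, and tends to one by the law of large numbers. On $\mathcal M$, the output is mixed whenever $|\bar y_N|\le\sqrt\kappa/10$.

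(a) Since $|\tanh t|\le|t|$, we have $|\bar y_{k+1}|\le(1+\lambda_N^2L)|\bar y_k|$. For $L\ge100$, the output is thus mixed if $\mathcal M$ occurs and $|\bar y_0|\le\sqrt{\kappa/L}\,(1+\lambda_N^2L)^{-N}$. The latter event is independent of $\mathcal M$ and has probability at least $\frac12(1+\lambda_N^2L)^{-N}$. For large $L$ we have $\bP(\mathcal M)\ge1/2$, which proves (a).

(b) Note that $\mu(\cdot,0)=0$. Let $u_0(y)$ be $\mathbf 1$ times the truncation of $-\bar y/\lambda_1$ to $[-L^{-1/3},L^{-1/3}]$, and let $u_k=\mu(\cdot,\lambda_k)$ for $k\ge1$. With probability tending to one, the truncation is inactive. Then $\bar y_1=0$, and so $\bar y_k=0$ for all $k\ge1$. On $\mathcal M$, the output is then mixed.

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

At step $k\ge1$, write $P_j\defn p(j)e^{-(y_k-\lambda_ke_j)^2/2}$. Almost surely, $u_k$ maximizes
\begin{align}\label{eq:mix}
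u\mapsto\sum_jP_j\,e^{-h\lambda_k^2(u-e_j)^2/2}.
\end{align}

(a) Take $e_1=0$, $e_2=1$ and $p(2)=e^{-\lambda_n^2/2}$, where $n$ is large enough that $h\lambda_n^2\ge8$. Suppose that $P_2>P_1$. Comparing $u$ with $1-u$ in \eqref{eq:mix} shows that $u_k\ge1/2$. Comparing with $u=1$ then gives $2e^{-h\lambda_k^2(1-u_k)^2/2}\ge1$, so that
\begin{align}\label{eq:track}
y_{k+1}-\lambda_{k+1}=y_k-\lambda_k-h\lambda_k(1-u_k)\ge y_k-\lambda_k-\sqrt{2h}.
\end{align}
On the other hand, for $k\ge n$ we have $\lambda_k-\lambda_n\ge(k-n)h\lambda_n$, and hence
\begin{align}\label{eq:odds}
\log\frac{P_2}{P_1}\ge\lambda_k(y_k-\lambda_k)+\frac{\lambda_k^2-\lambda_n^2}2\ge\lambda_k\bigl(y_k-\lambda_k+(k-n)\sqrt{2h}\bigr).
\end{align}
Now suppose that $y_0\ge\lambda_n+1$. All predictions are nonnegative, so $y_n\ge\lambda_n+1$. By induction, \eqref{eq:track} and \eqref{eq:odds} give $y_k-\lambda_k\ge1-(k-n)\sqrt{2h}$ for all $k\ge n$, and thus $S=2$. Consequently,
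\[
\bP\{S=2\}\ge\bP\{y_0\ge\lambda_n+1\}=p(2)^{b+o(1)}\qquad\text{as }n\to\infty.
\]
The matching upper bound is \eqref{eq:limit}.

(b) Label three tokens by their embeddings $-1,0,1$, and let $p(0)=\eta$ and $p(\pm1)=(1-\eta)/2$. Choose $n$, then $n'$, then $\eta>0$, such that
\[
e^{-h\lambda_n^2/200}\le\frac14,\qquad0.9\bigl(1-(1+h)^{-n'}\bigr)\ge\frac12,\qquad\frac{2\eta}{1-\eta}\,e^{\lambda_{n+n'}^2/2}\le\frac14.
\]
Put $\chi_k=y_k/\lambda_k$, so that
\[
\chi_{k+1}=\frac{\chi_k+hu_k}{1+h},\qquad\frac{P_0}{P_1}=\frac{2\eta}{1-\eta}\,e^{\lambda_k^2(1/2-\chi_k)}.
\]
Almost surely $\chi_n\ne0$, and by symmetry we may assume $\chi_n>0$.

Suppose that $k\ge n$, $\chi_k>0$ and $P_0\le P_1/4$. For $|u|<0.9$, the function \eqref{eq:mix} is at most $3P_1/4$, which is less than its value at $u=1$. Since $P_1>P_{-1}$, comparing $u$ with $-u$ then shows that $u_k\ge0.9$, and so $\chi_{k+1}>0$.

The condition $P_0\le P_1/4$ holds for $n\le k\le n+n'$ by the choice of $\eta$. By the choice of $n'$, we then have $\chi_{n+n'}\ge1/2$. From that step on, $\chi_k\ge1/2$ implies $P_0\le P_1/4$, which implies $\chi_{k+1}\ge1/2$. Hence $S\ne0$ almost surely.

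\end{document}
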